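# Exact limitations of second-order augmented Lagrangian, penalty and barrier methods under first-order constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when limit points of three second-order methods must satisfy the weak second-order optimality condition (WSOC). The methods are the safeguarded augmented Lagrangian method, under an error bound, and the quadratic penalty and logarithmic barrier methods, under the Mangasarian-Fromovitz condition. Subproblem tolerances may vanish at any rate, and safeguarded multipliers may be chosen freely. Nonnegative curvature along a direction of the critical subspace is guaranteed for every objective exactly when two conditions hold: the direction lies in the inner limit of the critical subspaces along the feasible set, and it passes a linear-algebra test at the limit point. These conditions allow rank jumps of any size. In contrast, we show without any constraint qualification that the sequential condition AKKT2 guarantees WSOC for some multiplier exactly when both weak constant rank and first-order cone continuity hold.

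**Keywords:** Second-order algorithms, Constant rank, Error bound, Augmented Lagrangian, Barrier methods

## 1 Introduction

A second-order algorithm tests curvature at its iterates, while the Weak Second-order Optimality Condition (WSOC) concerns curvature at their limit. When the active gradients become dependent at the limit, some of this information may be lost. We ask exactly how much survives.

The usual tool is the sequential condition AKKT2 of [5], whose weakest companion constraint qualification is called CCP2. Haeser [13, Propositions 4 and 5] showed that AKKT2 yields WSOC at all limit points of the dual sequence, for all objectives, if and only if the Weak Constant Rank property (WCR) of [7] holds. He argued from this that present algorithms should not be expected to reach WSOC without WCR. His theorem leaves two gaps. It concerns the multiplier produced by the sequence, while another multiplier might satisfy WSOC. Also, the offending sequence need not be one that a given algorithm can generate.

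The second gap has been studied for an augmented Lagrangian method. Andreani, Haeser, Prado, Schuverdt and Secchin [3] introduced a sequential condition modelled on its iterates, derived the weakest companion constraint qualification, and showed that constant rank is not needed. The concrete criteria offered for that qualification are sufficient conditions: a strengthened error bound and the rank condition Strong CRSC in [3], and Strong C-CRSC in [2].

We address both gaps. Theorem 1 shows that CCP2 is the conjunction of WCR and the first-order Cone Continuity Property (CCP). So whenever WCR fails, some objective makes the point AKKT2 although no multiplier satisfies WSOC.

Theorem 2, our main result, replaces AKKT2 by the algorithms themselves. It identifies the set of directions of the critical subspace along which nonnegative curvature is guaranteed for every objective. The description involves no iterates, penalty parameters or infeasible points. It holds for the augmented Lagrangian method under the ordinary error bound, and for the quadratic penalty and barrier methods under the Mangasarian-Fromovitz condition. The set is the same for all three. The necessity part allows arbitrary vanishing tolerances and a free choice of safeguarded multipliers.

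Section 2 fixes the conditions and the methods. Section 3 proves the two theorems. Section 4 gives examples and comparisons, and Section 5 concludes.

## 2 Second-order optimality conditions

Consider the problem
$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,
$$
with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^2$. Put $c=(h,g)$, $q=m+p$, $Y=\mathbb R^m\times\mathbb R^p_+$ and $L(x,y)=f(x)+y^Tc(x)$. Let $J(x)$ be the Jacobian of $c$ and $F$ the feasible set. For $x\in F$, the active set and the critical subspace are
$$
I(x)=\{i\mid c_i(x)=0\},\qquad S(x)=\{d\mid \nabla c_i(x)^Td=0,\ i\in I(x)\}.
$$

Fix $x^*\in F$. Constraints inactive at $x^*$ contribute only vanishing terms to the tests below. We discard them and translate, so that $x^*=0$ and $c(0)=0$. Write
$$
J=J(0),\qquad S=\ker J,\qquad H_y=\sum_i y_i\nabla^2c_i(0),\qquad \Lambda=\{y\in Y\mid \nabla f(0)+J^Ty=0\}.
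$$
WSOC holds at $x^*$ if $\nabla^2L(0,y)$ is positive semidefinite on $S$ for some $y\in\Lambda$.

For sets, $\limsup$ and $\liminf$ denote outer and inner limits. We use the following properties of the constraints at $x^*$.

- **WCR:** $J(x)$ has constant rank near $0$.
- **CCP** [6]: $\limsup_{x\to0}J(x)^TY\subseteq J^TY$.
- **MFCQ** (Mangasarian-Fromovitz): the $\nabla h_i(0)$ are linearly independent, and some $w$ satisfies $\nabla h_i(0)^Tw=0$ and $\nabla g_j(0)^Tw<0$ for all $i,j$.
- **EB** (error bound): for some $\kappa$, $\operatorname{dist}(x,F)\le\kappa V(x)$ near $0$, where $V(x)=\|(h(x),\max\{0,g(x)\})\|$.

MFCQ implies EB [15] and persists at nearby feasible points. It is equivalent to $\{y\in Y\mid J^Ty=0\}=\{0\}$.

We need a standard consequence of EB. Let $x\in F$ be near $0$ and locally minimize a $C^1$ function $\psi$ over $F$, with $\|\nabla\psi(x)\|<\ell$. By exact penalization [9, Proposition 2.4.3], $x$ locally minimizes $\psi+\kappa\ell V$. The chain rule then gives $y\in Y$ with
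$$
\nabla\psi(x)+J(x)^Ty=0,\qquad y_i=0\ \ (i\notin I(x)),\qquad \|y\|\le\kappa\ell. \tag{2.1}
$$

**Definition 1 ([5]).** The point $x^*$ is AKKT2 if there are a primal sequence $x^k\to0$, a dual sequence $y^k\in Y$ and a tangent sequence $\theta^k\in\mathbb R^q_+$ such that
$$
\nabla L(x^k,y^k)\to0,\qquad \liminf_{k}\lambda_{\min}\big(\nabla^2L(x^k,y^k)+G_k\big)\ge0, \tag{2.2}
$$
where $G_k=\sum_i\theta_i^k\nabla c_i(x^k)\nabla c_i(x^k)^T$.

By [13, Proposition 1], given $x^k$ and $y^k$, a suitable $\theta^k$ exists if and only if $\nabla^2L(x^k,y^k)\succeq-\varepsilon_kI$ on $\ker J(x^k)$ for some $\varepsilon_k\to0$. By [5], **CCP2** holds at $x^*$ if and only if AKKT2 implies WSOC at $x^*$ for every $C^2$ objective. We use only this description of CCP2.

The three methods (see [1, 8, 10]) approximately minimize merit functions $\Phi_k$ with parameters $\tau=\tau_k\to0^+$.

**Augmented Lagrangian (AL).** Fix a safeguard $M>0$. For any shifts $\bar y=\bar y^k\in Y$ with $\|\bar y\|\le M$, let
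$$
\Phi_k=f+\frac1{2\tau}\sum_{i\le m}(c_i+\tau\bar y_i)^2+\frac1{2\tau}\sum_{i>m}\max\{0,c_i+\tau\bar y_i\}^2 .
$$
Set $y_i=\bar y_i+c_i(x)/\tau$ and $\theta_i=1/\tau$ if $i\le m$ or $c_i(x)+\tau\bar y_i\ge0$. Otherwise set $y_i=\theta_i=0$.

**Quadratic penalty (QP).** This is AL with $\bar y^k=0$.

**Logarithmic barrier (LB).** On $\{g<0\}$, let
$$
\Phi_k=f+\frac{\|h\|^2}{2\tau}-\tau\sum_{i>m}\log(-c_i).
$$
For $i\le m$, define $y_i,\theta_i$ as in QP. For $i>m$, set $y_i=\tau/|c_i(x)|$ and $\theta_i=\tau/c_i(x)^2$.

In each case $\nabla\Phi_k(x^k)=\nabla L(x^k,y^k)$, and $\nabla^2L(x^k,y^k)+G_k$ is the Hessian of $\Phi_k$. At a kink of a max-term, it uses the quadratic branch.

**Definition 2.** A *run* of a method is a sequence $\{x^k\}$ satisfying (2.2) with the $y^k,\theta^k$ that the method assigns to $x^k$.

Thus a run solves the subproblems to first and second order with vanishing tolerances. Subsequences of runs are runs, so it suffices to study runs converging to $x^*$.

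## 3 Main results

We begin with unrestricted tangent sequences. The first objective used in the next proof adapts the one in [13, Proposition 5]. The remaining work is to exclude the other multipliers.

**Theorem 1.** *CCP2 holds at a feasible point $x^*$ if and only if both CCP and WCR hold there.*

**Proof:** A local $C^2$ change of variables alters $\nabla^2L$ by a congruence and a term of order $\|\nabla L\|$. Hence all the properties involved are invariant. Objectives need only be defined near $0$. We may therefore assume that $x=(w,z)$, where $w$ has $\operatorname{rank}J$ coordinates and each of them is one of the constraints. Then $\ker J(x)\subseteq S=\{w=0\}$, and the orthogonal complement of $\ker J(x)$ in $S$ is
$$
N(x)=\{(0,\nabla_z(y^Tc)(x))\mid y\in\mathbb R^q\}.
$$

WCR means that $c$ does not depend on $z$ near $0$. In that case AKKT2 says that $-\nabla f(0)\in\limsup_{x\to0} J(x)^TY$ and $\nabla_{zz}^2f(0)\succeq0$. WSOC says that $-\nabla f(0)\in J^TY$ and $\nabla_{zz}^2f(0)\succeq0$. So CCP2 and CCP are equivalent under WCR.

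It remains to derive a contradiction when CCP2 holds and WCR fails.

*Step 1: a convex degenerate combination of the constraints.* The cone $N=\limsup_{x\to0}N(x)$ is nonzero. For $\nu\in N$, the objective $-\frac12(\nu^Tx)^2$ makes $0$ an AKKT2 point with zero dual sequence. CCP2 gives $y\in Y$ with $J^Ty=0$ and $H_y\succeq\nu\nu^T$ on $S$.

Sum these multipliers over a basis of $W=\operatorname{span}N$ chosen in $N$. We get $\hat y\in Y$ such that $\varphi=\hat y^Tc$ has $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)$ positive definite on $W$.

Rotate so that $z=(a,b)$ and $W$ is the $a$-space. The $b$-space may be trivial. If $J^Ty=0$ and $v\in S$, the projection of $H_yv=\lim_{t\to0}\nabla(y^Tc)(tv)/t$ onto $S$ belongs to $N\subseteq W$. Therefore
$$
v^TH_yv=0\quad\text{whenever } J^Ty=0 \text{ and } v=(0,0,v_b). \tag{3.1}
$$
Also $\|\nabla_b\varphi\|\le\|\nabla_a\varphi\|$ near $0$. Otherwise, normalizing $(0,\nabla_z\varphi)$ would produce an element of $N$ outside $W$.

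Let $a=\chi(w,b)$ be the $C^1$ solution of $\nabla_a\varphi=0$ near $0$. Since $\nabla_b\varphi$ also vanishes on its graph, $\varphi(w,\chi(w,b),b)$ is independent of $b$. So is its $w$-gradient, which equals $\nabla_w\varphi(w,\chi(w,b),b)$. Comparing with $b=0$, we find that $\varphi$ and $\nabla\varphi$ vanish at $(0,\chi(0,b),b)$ for all small $b$.

*Step 2: two sequences.* Choose closed balls $A,B$ about $0$ and $\gamma>0$ such that $\nabla^2_{aa}\varphi\succeq\gamma I$ on $\{0\}\times A\times B$ and $\chi(0,B)\subset\operatorname{int}A$. Fix a unit vector $e$ in the $a$-space. For large $\rho$, define
$$
p_\pm(b)=\min_{a\in A}\{\rho\varphi(0,a,b)\mp e^Ta\},\qquad b\in B.
$$
Since $\varphi(0,a,b)\ge\frac\gamma2\|a-\chi(0,b)\|^2$, the minimizers $a_\pm(b)$ lie within $2/(\gamma\rho)$ of $\chi(0,b)$, and
$$
-1/(\gamma\rho)\le p_++p_-\le0.
$$
By the implicit function theorem, $p_\pm$ is $C^2$. Its Hessian is the Schur complement of the $aa$-block in $\rho\nabla_{zz}^2\varphi(0,a_\pm(b),b)$.

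Let $b_\rho$ minimize $p_++p_-+\|b\|^2$ over $B$. Then $\|b_\rho\|^2\le1/(\gamma\rho)$, so $b_\rho$ is interior. Hence $Q_\pm=\nabla^2p_\pm(b_\rho)$ satisfy $Q_++Q_-\succeq-2I$.

The points $x_\pm=(0,a_\pm(b_\rho),b_\rho)$ tend to $0$ as $\rho\to\infty$. They are within $O(1/\rho)$ of a zero of $\nabla\varphi$, so $\rho\nabla\varphi(x_\pm)$ is bounded. Its $a$-component is $\pm e$. Finally,
$$
\rho\,v^T\nabla^2\varphi(x_\pm)v\ge v_b^TQ_\pm v_b\qquad\text{for all } v=(0,v_a,v_b)\in S. \tag{3.2}
$$

*Step 3: the contradiction.* Suppose that $s=\|Q_+\|+\|Q_-\|$ is bounded along some sequence $\rho\to\infty$. We may assume $\rho\nabla\varphi(x_+)\to\nu$. By (3.2), for large $C$ the objective $-\nu^Tx+C\|x\|^2$ makes $0$ an AKKT2 point with dual sequence $\rho\hat y$. But $\nu$ has $a$-component $e$, so $\Lambda=\emptyset$. This contradicts CCP2.

Otherwise $s\to\infty$, and $Q_\pm/s$ converge along a subsequence. The limits are not both zero and their sum is positive semidefinite. So one of them, say $Q$, has a positive eigenvalue. By (3.2), the objective $-\frac12b^TQb$ makes $0$ an AKKT2 point with dual sequence $\rho\hat y/s$. By (3.1), no multiplier satisfies WSOC, which is again a contradiction. □

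For the methods of Section 2, the relevant object is the following set.

**Definition 3.** Let $D$ be the set of $d\in S$ such that

**(D1)** for every sequence of *feasible* points $z^k\to x^*$ there are $d^k\in S(z^k)$ with $d^k\to d$;

**(D2)** $d^TH_ud=0$ for every $u\in\mathbb R^q$ with $J^Tu=0$.

Condition (D1) uses only the constraints active at $z^k$, and resembles Whitney's condition (a) for stratifications. Condition (D2) says that the vector $(d^T\nabla^2c_i(0)d)_{i=1}^q$ lies in the range of $J$. It makes $d^T\nabla^2L(0,y)d$ independent of $y\in\Lambda$, an invariance also studied in [2].

We first record a growth law shared by the three methods. Boundedness of the AL dual sequence under EB is due to [4]; we include the short argument.

**Proposition 1.** *Consider a run converging to $x^*$, of AL under EB or of QP or LB under MFCQ. Then $\{y^k\}$ is bounded, and there are $z^k\in F$ and $C>0$ such that*
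$$
\|x^k-z^k\|\le C\tau_k,\qquad \theta_i^k\le\frac{C^2\tau_k}{(|c_i(z^k)|+\tau_k)^2},\quad i=1,\dots,q. \tag{3.3}
$$

**Proof:** Omit the index $k$. Let $z$ be a feasible point nearest to $x$, and put $\delta=\|x-z\|\to0$.

For AL and QP, $c_i(x)=\tau(y_i-\bar y_i)$ whenever $\theta_i\ne0$. Thus $\delta\le\kappa\tau(\|y\|+M)$ and $y^Tc(x)=\tau y^T(y-\bar y)$. Moreover $y^Tc(z)\le0$, and $J(x)^Ty$ is bounded by (2.2). Taylor's formula gives, for a constant $C_1$,
$$
\tau\|y\|(\|y\|-M)\le y^T(c(x)-c(z))\le C_1(1+\|y\|\delta)\delta\le C_1\kappa\tau(1+\|y\|\delta)(\|y\|+M).
$$
Since $\delta\to0$, this bounds $y$. Hence $\delta=O(\tau)$, and $c_i(x)=O(\tau)$ whenever $\theta_i\neq0$.

For LB, an unbounded dual sequence would give, after normalization, a nonzero $y\in Y$ with $J^Ty=0$, contradicting MFCQ. So $y$ is bounded. Hence $h(x)=O(\tau)$, $\delta=O(\tau)$, and $\tau=O(|c_i(x)|)$ for $i>m$.

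In all cases $\theta_i=O(\tau/(|c_i(x)|+\tau)^2)$ and $|c_i(z)|+\tau=O(|c_i(x)|+\tau)$. □

The next proposition is the key step. It turns (D1), a qualitative statement about exactly active constraints, into a quantitative statement about nearly active ones.

**Proposition 2.** *Assume EB and let $d\in D$. Let $z^k\in F$, $z^k\to0$, $t_k\to0^+$ and*
$$
\omega_i^k=\frac{t_k^2}{|c_i(z^k)|+t_k^2}.
$$
*If $|u_i^k|\le\omega_i^k$ for all $i$ and $J(z^k)^Tu^k/t_k\to\nu$, then $\nu^Td=0$.*

**Proof:** Suppose $\|d\|=1$ and $\alpha=|\nu^Td|>0$. Since $0<\omega_i^k\le1$, we may assume $u^k\to u$. Then $J^Tu=0$, so $d^TH_ud=0$ by (D2). Let $P$ be the orthogonal projection onto $d^\perp$, and put
$$
Z=\Big\{\xi\ \Big|\ |d^T\xi|\le\frac{4q+5}{\alpha},\ \|P\xi\|\le1\Big\},\qquad Z_k=\{\xi\in Z\mid z^k+t_k\xi\in F\},
$$
$$
\sigma_k(\xi)=-(\omega^k)^Tc(z^k+t_k\xi)/t_k^2 .
$$
The set $Z_k$ is compact and contains $0$, and $\sigma_k(0)\le q$. Since $c\le0$ on $F$, we have $\sigma_k(\xi)\ge|(u^k)^Tc(z^k+t_k\xi)|/t_k^2$ on $Z_k$. Uniformly on $Z$,
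$$
\frac{(u^k)^Tc(z^k+t_k\xi)}{t_k^2}=\frac{(u^k)^Tc(z^k)}{t_k^2}+\nu^T\xi+\frac12\xi^TH_u\xi+o(1).
$$
The first term on the right has modulus at most $q$. Write $\xi=(d^T\xi)d+P\xi$ and use $d^TH_ud=0$. We obtain a constant $C$ such that, for large $k$,
$$
\sigma_k(\xi)\ge\alpha|d^T\xi|-C\|P\xi\|-q-1\qquad\text{on } Z_k. \tag{3.4}
$$

Fix $R\ge\max\{C^2,8q+9\}$ and put $\delta=\alpha/2^{q+1}$. For each $s\in\{0,\delta,2\delta,\dots,2^q\delta\}$, let $\xi_s^k$ minimize
$$
\sigma_k(\xi)+\frac R2\|P\xi\|^2-s\,d^T\xi
$$
over $Z_k$. The minimum is at most $q$. From (3.4), $s\le\alpha/2$ and $C\|P\xi\|\le1+\frac R4\|P\xi\|^2$, we get
$$
\frac\alpha2|d^T\xi_s^k|+\frac R4\|P\xi_s^k\|^2\le2q+2. \tag{3.5}
$$
So $\xi^k_s$ is interior to $Z$. Therefore $x_s^k=z^k+t_k\xi_s^k$ locally minimizes
$$
-(\omega^k)^Tc(x)+\frac R2\|P(x-z^k)\|^2-s\,t_k\,d^Tx
$$
over $F$. For large $k$, the gradient of this function at $x_s^k$ has norm less than $\ell=\sqrt q\|J\|+1$. Let $y_s^k$ be the multiplier given by (2.1), and put $\pi_s^k=y_s^k-\omega^k$. Then
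$$
J(x_s^k)^T\pi_s^k=t_k(s\,d-RP\xi_s^k),\qquad\|\pi_s^k\|\le\kappa\ell+\sqrt q. \tag{3.6}
$$

There are $2^q+1$ values of $s$ and at most $2^q$ active sets. Along a subsequence, there are thus fixed $s\ne s'$ with $I(x_s^k)=I(x_{s'}^k)$. We may also assume $\xi_s^k\to\xi$, $\xi_{s'}^k\to\xi'$ and $\pi_{s'}^k\to\pi$. By (3.6), $J^T\pi=0$.

Both multipliers are supported on $I(x_s^k)$. Hence
$$
v^k=J(x_s^k)^T(y_s^k-y_{s'}^k)/t_k
$$
is orthogonal to $S(x_s^k)$. By (3.6),
$$
v^k=(s-s')d-RP(\xi_s^k-\xi_{s'}^k)-\frac{(J(x_s^k)-J(x_{s'}^k))^T\pi_{s'}^k}{t_k}\ \longrightarrow\ (s-s')d-(RP+H_\pi)(\xi-\xi').
$$
By (D1), this limit is orthogonal to $d$. By (D2), $d^TH_\pi d=0$. Together with (3.5), this gives
$$
\delta\le|s-s'|=|d^TH_\pi P(\xi-\xi')|\le2\|H_\pi\|\sqrt{(8q+8)/R}.
$$
Neither $\delta$ nor the bound on $\pi$ in (3.6) depends on $R$. For large $R$ this is a contradiction. □

The following consequence applies to any algorithm obeying the growth law.

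**Proposition 3.** *Assume EB. Let $\{x^k\},\{y^k\},\{\theta^k\}$ be AKKT2 sequences satisfying (3.3) for some $z^k\in F$ and $\tau_k\to0^+$. If $\{y^k\}$ has a limit point, then $\Lambda\ne\emptyset$ and $d^T\nabla^2L(x^*,y)d\ge0$ for all $d\in D$ and $y\in\Lambda$.*

**Proof:** Limit points of $\{y^k\}$ belong to $\Lambda$. Let $d\in D$ with $\|d\|=1$, and define
$$
d^k=(I+G_k)^{-1}d,\qquad \nu^k=d-d^k=G_kd^k,\qquad e_k=(d^k)^TG_kd^k .
$$
Then
$$
d^T\nu^k=e_k+\|\nu^k\|^2, \tag{3.7}
$$
so $\|\nu^k\|\le1$ and $e_k\le1$. We have $\nu^k=J(x^k)^Tv^k$, where $v_i^k=\theta_i^k\nabla c_i(x^k)^Td^k$. Moreover $(v_i^k)^2\le\theta_i^ke_k\le\theta_i^k$.

Put $t_k=\sqrt{\tau_k}$ and $u^k=t_kv^k/C$. By (3.3), $|u_i^k|\le\omega_i^k$ and
$$
J(z^k)^Tu^k/t_k=\nu^k/C+O(t_k).
$$
Proposition 2 shows that every limit point of $\{\nu^k\}$ is orthogonal to $d$. By (3.7), $e_k\to0$ and $d^k\to d$.

Testing (2.2) on $d^k$ gives $d^T\nabla^2L(0,y)d\ge0$ for a limit point $y$ of $\{y^k\}$. By (D2), the same holds for every $y\in\Lambda$. □

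We now show that no direction outside $D$ can be guaranteed.

**Theorem 2.** *Let $x^*$ be feasible. Consider AL, assuming EB at $x^*$, or one of QP and LB, assuming MFCQ at $x^*$. Let $d\in S$.*

*(a) Suppose $d\in D$. Then, for every $C^2$ objective having a run that converges to $x^*$, we have $\Lambda\ne\emptyset$ and $d^T\nabla^2L(x^*,y)d\ge0$ for all $y\in\Lambda$.*

*(b) Suppose $d\notin D$. Then there is a quadratic objective for which $\Lambda\neq\emptyset$, $d^T\nabla^2L(x^*,y)d<0$ for all $y\in\Lambda$, and every sequence $\tau_k\to0^+$ admits a run converging to $x^*$.*

*In particular, convergence of a run to $x^*$ guarantees WSOC for every objective if and only if $D=S$.*

**Proof:** Part (a) follows from Propositions 1 and 3.

For (b), we construct points $x(\tau)\to0$ as $\tau\to0^+$, with associated $y(\tau)$ and $\theta(\tau)$. We also construct vectors $v(\tau)$, with $v_i(\tau)=0$ whenever $\theta_i(\tau)=0$, such that
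$$
y(\tau)\to\hat y,\qquad J(x(\tau))^Tv(\tau)\to\nu,\qquad\limsup_{\tau\to0^+}\sum_{\theta_i(\tau)>0}\frac{v_i(\tau)^2}{\theta_i(\tau)}\le1. \tag{3.8}
$$
By the Cauchy-Schwarz inequality, $G_k\succeq\nu\nu^T-o(1)I$ at $x^k=x(\tau_k)$. So $\{x^k\}$ is a run for
$$
f(x)=-\hat y^TJx-\tfrac12x^T(H_{\hat y}+\nu\nu^T)x .
$$
For this objective $\Lambda=\{y\in Y\mid J^Ty=J^T\hat y\}$, which contains $\hat y$. It remains to arrange that
$$
d^T\nabla^2L(0,y)d=d^TH_{y-\hat y}\,d-(\nu^Td)^2<0\qquad\text{for all } y\in\Lambda. \tag{3.9}
$$

Since $c(td)=O(t^2)$, EB gives feasible points $z(t)=td+O(t^2)$. If $y\in Y$ and $J^Ty=0$, then
$$
0\ge y^Tc(z(t))=\tfrac12t^2d^TH_yd+o(t^2),\qquad\text{so}\qquad d^TH_yd\le0. \tag{3.10}
$$
Thus (3.9) holds whenever $\hat y=0$ and $\nu^Td\ne0$.

*Case 1: (D1) fails.* There are feasible $z^j\to0$ such that the projections $\nu^j$ of $d$ onto $S(z^j)^\perp$ converge to some $\nu\neq0$. Then $\nu^Td=\|\nu\|^2>0$. Write $\nu^j=J(z^j)^Tv^j$ with $v^j$ supported on $I(z^j)$.

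For each fixed large $j$, there are points tending to $z^j$ as $\tau\to0^+$ along which $y\to0$ and $\theta_i\to\infty$ for all $i\in I(z^j)$:

- For AL and QP, take $z^j$ itself, with zero shifts.
- For LB, take $z^j+\tau^{2/3}w^j$, where $w^j$ is an MFCQ direction at $z^j$. There $h=O(\tau^{4/3})$, and the inequalities in $I(z^j)$ are negative and of exact order $\tau^{2/3}$.

Let $j=j(\tau)\to\infty$ slowly enough and put $v(\tau)=v^{j(\tau)}$. This gives (3.8) with $\hat y=0$.

*Case 2: (D2) fails and the method is AL.* Choose a unit vector $u$ with $J^Tu=0$ and $d^TH_ud\ne0$. Put
$$
x(\tau)=z(\varepsilon\sqrt\tau),\qquad \bar y=-c(x(\tau))/\tau\in Y.
$$
Since $c(z(t))=O(t^2)$, we have $\|\bar y\|\le M$ for a small fixed $\varepsilon>0$. Then $y(\tau)=0$ and $\theta_i(\tau)=1/\tau$ for all $i$. The choice $v(\tau)=u/\sqrt\tau$ gives (3.8) with $\hat y=0$ and $\nu=\varepsilon H_ud$, so $\nu^Td\neq0$.

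*Case 3: (D2) fails and the method is QP or LB.* Put $b_i=\frac12d^T\nabla^2c_i(0)d$, so that $d^TH_yd=2b^Ty$. Let $\Psi(y)=\sum_i\psi_i(y_i)$, where $\psi_i(s)=-\log s$ for the inequalities in LB and $\psi_i(s)=s^2/2$ otherwise.

Let $w^0$ be an MFCQ direction and put $y^0=-Jw^0$. The set
$$
\Lambda_0=\{y\in Y\mid J^Ty=J^Ty^0\}
$$
is compact by MFCQ, and $\Psi$ is strongly convex on it. Hence, for $r\ge0$, the function $r\,b^Ty-\Psi(y)$ has a unique maximizer $\eta(r)$ on $\Lambda_0$, and $\eta$ is Lipschitz. Define
$$
e(r)=\max_{y\in\Lambda_0}b^Ty-b^T\eta(r)\ge0.
$$

The inequality components of $\eta(0)$ are positive. For LB this is clear. For QP, $\eta(0)=y^0$ because $y^0$ is orthogonal to $\ker J^T$. Since (D2) fails, $b$ is not orthogonal to $\ker J^T$. Therefore $e(0)>0$.

Let $y^*$ maximize $b^Ty$ on $\Lambda_0$. Comparing $\eta(r)$ with $(1-1/r)y^*+y^0/r$ gives $r\,e(r)=O(\log r)$ as $r\to\infty$.

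Thus $\sqrt r\,e(r)$ is locally Lipschitz on $(0,\infty)$, is positive for small $r$, and tends to zero at infinity. So its derivative is negative at some $r>0$ where $\eta$ is differentiable. Fix this $r$, and put $\hat y=\eta(r)$, $u=\eta'(r)$ and $\gamma=b^Tu$. Then $J^Tu=0$, and negativity of the derivative reads
$$
0\le e(r)<2r\gamma. \tag{3.11}
$$

Let $K=\{1,\dots,m\}\cup\{i>m\mid\hat y_i>0\}$. For $i\notin K$, the function $\eta_i$ has a minimum at $r$, so $u_i=0$. For $r'$ near $r$, both $u$ and $-u$ are therefore feasible directions of $\Lambda_0$ at $\eta(r')$. This gives $r'\gamma=\sum_{i\in K}u_i\psi_i'(\eta_i(r'))$. Differentiating at $r$,
$$
\gamma=\sum_{i\in K}\psi_i''(\hat y_i)u_i^2. \tag{3.12}
$$

The optimality conditions of the linearly constrained problem defining $\hat y$ provide $w$ such that
$$
(rb+Jw)_i=\psi_i'(\hat y_i)\ \ (i\in K),\qquad (rb+Jw)_i\le0\ \ (i\notin K).
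$$
Set $x(\tau)=\sqrt{r\tau}\,d+\tau w$. Then $c(x(\tau))/\tau\to rb+Jw$. For LB, in particular, $g(x(\tau))<0$ for small $\tau$. The formulas of Section 2 give $y(\tau)\to\hat y$, and $\tau\theta_i(\tau)\to1/\psi_i''(\hat y_i)$ for $i\in K$.

By (3.12), $v(\tau)=u/\sqrt{\gamma\tau}$ satisfies (3.8) with $\nu=\sqrt{r/\gamma}\,H_ud$. Here $\Lambda=\Lambda_0$ and $(\nu^Td)^2=4r\gamma$. So the expression in (3.9) is at most $2e(r)-4r\gamma$, which is negative by (3.11). □

## 4 Discussion

WCR implies $D=S$. Indeed, under WCR the subspace $\ker J(x)$ varies continuously, and it is contained in $S(x)$ for feasible $x$. This gives (D1). For (D2), let $J^Tu=0$ and take $d_t\in\ker J(td)$ with $d_t\to d$. Then $0=u^TJ(td)d_t=t\,d^TH_ud+o(t)$. The converse fails, even under MFCQ.

**Example 1.** Let $g(x)=(x_2,\ x_2+x_1^3)$. MFCQ holds, the constraint Hessians vanish at $0$, and the two constraints are simultaneously active only at $0$. Hence $D=S=\mathbb R\times\{0\}$, and all three methods guarantee WSOC at $0$. A product of $l$ copies has the same property, with a rank jump of $l$.

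No curve leaves $0$ with both constraints active. Thus the Reformulated McCormick condition fails, and so do Strong CRSC and Strong C-CRSC, which imply it [2].

The complementarity condition CAKKT2 of [12] adds $y_i^kc_i(x^k)\to0$ and $\theta_i^kc_i(x^k)^2\to0$ to AKKT2. It does not explain the example either. For $f=-x_1^2$, take $x=(-s,0)$, $y=0$ and $\theta=(s^{-5},s^{-5})$ with $s\to0^+$. Then $v^TG_kv\ge\frac{9}{2s}v_1^2$, so CAKKT2 holds, while WSOC fails.

The two conditions defining $D$ are independent, as the next two examples show.

**Example 2.** Let $g(x)=(x_3,\ x_3+x_1x_2^2)$. MFCQ holds, and (D2) holds on the plane $S=\{d_3=0\}$. Condition (D1) holds only on the $x_2$-axis, which is the critical subspace at $(0,s,0)$ for $s\ne0$. The methods guarantee nonnegative curvature along this axis and along no other direction of $S$.

**Example 3.** Let $g(x)=(x_3,\ x_3-x_1^2,\ x_3-x_2^2)$. The feasible set is a half-space, MFCQ holds, and (D1) holds on $S$. However, (D2) forces $D=\{0\}$. Here failure occurs even with exactly solved subproblems. Take
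$$
f=\frac{3x_1^2+10x_1x_2+3x_2^2}{32}-\frac32x_3 .
$$
The barrier function is stationary at $(\sqrt{3\tau},\sqrt{3\tau},-\tau)$, with $y=(1,\frac14,\frac14)$. Its Hessian form there is
$$
\frac{(v_1-v_2)^2}{16}+\frac{v_3^2}{\tau}+\frac{\big(v_3-\sqrt{3\tau}\,(v_1+v_2)\big)^2}{8\tau},
$$
which is positive definite. These strict local minimizers converge to $0$, where every multiplier has negative curvature along $(1,-1,0)\in S$. The example is in the spirit of Gould and Toint [11], whose failure occurs on the larger critical cone.

Three remarks delimit Theorem 2.

1. EB cannot be dropped from part (a). For $h=(\|x\|^4,\ x_1x_2^2)$ in $\mathbb R^2$, we have $F=\{0\}$ and $D=S=\mathbb R^2$. Yet $x=(0,s)$, $\tau=s^4$ gives a run of QP for $f=-x_1^2/2$, and WSOC fails.

2. Variants of AL such as [1] also count nearly active inequalities in the Hessian. Part (b) remains true for any such enlargement. Part (a) remains true if the added constraints satisfy $|c_i(x^k)|=O(\tau_k)$, since (3.3) then persists. The sequence in Example 1, with $\tau=s^5$, shows that $|c_i(x^k)|=o(\sqrt{\tau_k})$ is not enough.

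3. Part (b) concerns runs in the sense of Definition 2. A prescribed rate for the tolerances, or a particular update rule for shifts and penalty parameters, may exclude some of them.

For analytic constraints, the obstruction (D1) is a feature of the problem rather than of these methods.

**Proposition 4.** *Let $c$ be real analytic, assume EB, and let $d\in S$ violate (D1). Then there is a $C^2$ objective with a sequence of strict local minimizers converging to $x^*$, such that $\Lambda\neq\emptyset$ and $d^T\nabla^2L(x^*,y)d<0$ for all $y\in\Lambda$. Each of these minimizers satisfies the second-order sufficient condition with strict complementarity.*

**Proof:** For some $\varepsilon>0$ and some index set $K$, the origin lies in the closure of
$$
X=\{x\in F\mid I(x)=K,\ \operatorname{dist}(d,S(x))>\varepsilon\},
$$
and $0\notin X$. This set is semianalytic, since ranks and distances to kernels are expressed by Gram determinants. The curve selection lemma [14] gives an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(s)\in X$ for small $s>0$. We have $\gamma'(s)\in S(\gamma(s))$. Also, $\gamma/\|\gamma\|$ and $\gamma'/\|\gamma'\|$ have the same limit as $s\to0^+$.

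Choose $z^j=\gamma(s_j)$ with $s_j\to0^+$ such that $r_j=\|z^j\|$ satisfies $r_{j+1}\le r_j/2$. We may assume that the projections $\nu^j$ of $d$ onto $S(z^j)^\perp$ converge to some $\nu$. Then $\nu^Td>0$. Since $\nu^j$ is orthogonal to $\gamma'(s_j)$, we have $\nu^Tz^j=o(r_j)$. Define $f_0(x)=-\frac12(\nu^Tx)^2$ and, for $j\ge1$,
$$
f_j(x)=f_0(z^j)-\tfrac12\big((\nu^j)^T(x-z^j)\big)^2+r_j\|x-z^j\|^2-r_j^3\sum_{i\in K}c_i(x).
$$
For $f_j$, the point $z^j$ has the strictly complementary multiplier $y_i=r_j^3$, $i\in K$. The Lagrangian Hessian form equals $2r_j\|\cdot\|^2$ on $S(z^j)$, so the sufficient condition holds.

The balls $B(z^j,r_j/4)$ are disjoint. On the $j$th ball, the derivatives of $f_j-f_0$ of order $l=0,1,2$ are $o(r_j^{2-l})$. Take a smooth $\zeta$ supported in $B(0,1/4)$ and equal to $1$ near $0$. Then
$$
f(x)=f_0(x)+\sum_{j\ge1}\zeta\big((x-z^j)/r_j\big)\big(f_j(x)-f_0(x)\big)
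$$
is $C^2$ and equals $f_j$ near $z^j$. It has $\nabla f(0)=0$ and $\nabla^2f(0)=-\nu\nu^T$. The conclusion follows from (3.10). □

In this situation, no stopping test that accepts such minimizers can by itself guarantee WSOC in the limit.

## 5 Concluding remarks

An analysis based on AKKT2 alone needs constant rank, even to obtain WSOC for some multiplier. The augmented Lagrangian method under EB, and the penalty and barrier methods under MFCQ, obey the stronger growth law (3.3). Within the critical subspace, their runs guarantee nonnegative curvature exactly on $D$. For these methods, constant rank in a neighborhood is therefore replaced by inner semicontinuity of the critical subspace along the feasible set, together with a pointwise test on the constraint Hessians. We leave open the corresponding characterization when the subproblems are solved exactly.
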